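\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\capa}{cap}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Global Convergence of Stochastic Steepest Descent]{Gradient Domination and Global Convergence of Stochastic Steepest Descent for a Class of Random Bernoulli Problems}
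\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{49Q10, 49M41, 65C05, 35R35}
\keywords{steepest descent, robust shape optimization, gradient domination, Bernoulli problem, Banach spaces}

\begin{abstract}
Steepest descent in the Banach space of Lipschitz vector fields is a natural method for shape optimization, but a small shape derivative does not in general mean that a shape is nearly optimal. We show that it does for a class of exterior Bernoulli problems with a random interior body. The optimality gap is bounded by a constant times the slope of the functional, for every bounded open set containing a fixed convex neighbourhood of the body. Consequently the stochastic steepest descent method, with growing batches, converges almost surely to the global minimizer from any such initial set, whatever its regularity or topology. With suitable steps and batches the expected gap after $n$ steps is $\mathcal{O}(1/n)$. The class contains small random perturbations of every smooth, positively curved convex body in the plane. In higher dimensions it contains such perturbations when the body is a ball or the volume penalty is large. It also contains random convex bodies of arbitrary law between two fixed balls, when the penalty is small and the neighbourhood is correspondingly large. We show that the inequality fails for a thin convex body in three dimensions.
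\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $(\Xi,\mathcal{F},\mathbb{P})$ be a probability space and let $K(\xi)\subset\R^d$, $d\ge2$, be a random body with $C^2$ boundary. It lies inside a fixed compact convex set $Q$, which we call the protected region. We write $\mathcal{S}$ for the family of all bounded open sets containing $Q$. Given $\lambda>0$, consider
\begin{equation}
\label{eq:func}
\J(\Omega):=\E[j(\cdot,\Omega)],\qquad j(\xi,\Omega):=\int_\Omega|\nabla u|^2+\lambda|\Omega|,
\end{equation}
where $u=u(\xi,\Omega)$ is harmonic in $\Omega\setminus K(\xi)$, equals $1$ on $K(\xi)$ and vanishes on $\partial\Omega$. Our problem is
\begin{equation}
\label{eq:prob}
\mbox{Find }\Omega^*\in\argmin\{\J(\Omega):\Omega\in\mathcal{S}\}.
\end{equation}
This is the robust form of Bernoulli's exterior free boundary problem, a standard model in shape optimization. It describes the insulation of a body of uncertain shape, with $\lambda$ the price of the material.

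Chada and Herbert \cite{CH23} introduced the stochastic steepest descent method (SSD) for robust optimization in Banach spaces. Their theorem assumes that the expected directional derivative $\mathcal{K}_n$ is non-positive, and shows that it vanishes along a subsequence. They ask when this sign condition holds, and whether gradient domination can replace the subsequence by convergence of the loss. They also ask for an analysis of shape optimization in $W^{1,\infty}$, which was their original motivation. We address these three questions for \eqref{eq:prob}.

The difficulty is that nothing controls the geometry of the iterates. They are bi-Lipschitz images of the initial set, so holes never disappear, and the bi-Lipschitz constants may blow up. Slits and thin fibres may form in the limit. A slit is in equilibrium as soon as the slopes of the state on its two sides balance, whatever their size, so the comparison principle behind the classical uniqueness theory does not apply to it. A useful gradient domination inequality must therefore hold for arbitrary open sets.

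\subsection{Literature review}
Steepest descent in $W^{1,\infty}$ was developed by Deckelnick, Herbert and Hinze \cite{DHH22,DHH23,DHH26}. They prove global convergence, first after discretization and then in function space, in the sense that the shape derivative tends to zero. Their convergence results for the shapes are conditional and concern stationary shapes. The stochastic gradient method on shape manifolds is analysed in \cite{GLW21}, again with stationarity as the conclusion.

The closest work is that of Dambrine, Geiersbach and Harbrecht \cite{DGH24}, who study \eqref{eq:func}. They prove convergence of a stochastic gradient method to the minimizer after restricting the unknown to sufficiently smooth convex domains of bounded curvature, where the shape Hessian is coercive. The use of such coercivity near a smooth optimum goes back to \cite{EHS07}. Cardaliaguet and Ley \cite{CL07} treat a different, continuous-time evolution for the deterministic problem by viscosity methods. For convex bodies, existence and uniqueness of classical solutions are proved in \cite{HS00}. Stationary shapes with slits are studied in \cite{KW23}. We know of no earlier bound on the optimality gap of \eqref{eq:func} by its shape derivative that holds over all open sets, even without randomness.

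\subsection{Main Theorem}
Our theory needs only Assumption \ref{ass:main}, a set of pointwise conditions on one candidate shape. We verify it in the following two settings.
\begin{itemize}
\item[(A)] $K_0$ is a smooth convex body with positive principal curvatures. Either $d=2$, or $K_0$ is a ball, or $\lambda\ge\lambda_0(K_0)$. The protected region is $Q=K_0+\overline B_\delta$, for any $\delta>0$ such that $Q$ lies inside the classical Bernoulli domain of $K_0$. The boundary of $K(\xi)$ is a normal graph over $\partial K_0$ of slope at most $1$ and height at most $\varepsilon\le\varepsilon_0(K_0,\lambda,\delta)$.
\item[(B)] Here $a,\tau\in(0,1)$ are fixed, $K(\xi)$ is convex with $B_a\subset K(\xi)\subset\overline B_1$ and has an arbitrary law, and $\lambda\le\lambda_1(a,\tau,d)$. The protected region is $Q=\overline B_{\tau R}$, where $R$ is the approximate optimal radius defined in \eqref{eq:R}.
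\end{itemize}
Let $\eta(\Omega)$ be the largest rate of decrease of $\J$ along $1$-Lipschitz vector fields that do not point into $Q$; see Definition \ref{def:dir}.

\begin{thm*}
In setting {\rm(A)} or {\rm(B)}, problem \eqref{eq:prob} has a convex solution $\Omega^*$, unique up to a null set, and there is $M>0$ such that
\begin{equation}
\label{eq:PL}
\J(\Omega)-\J(\Omega^*)\le 2M\,\eta(\Omega)\qquad\mbox{for every }\Omega\in\mathcal{S}.
\end{equation}
Let $\{\Omega_n\}$ be generated by Algorithm \ref{alg:ssd} from any $\Omega_1\in\mathcal{S}$, with step sizes $t_n$ and batch sizes $m_n$. If $\{t_n\}\in\ell^2\setminus\ell^1$ and $\sum t_nm_n^{-1/2}<\infty$, then almost surely
$$
\J(\Omega_n)\to\J(\Omega^*)\qquad\mbox{and}\qquad|\Omega_n\triangle\Omega^*|\to0.
$$
If $t_n=\min\{1/2,\theta/n\}$ with $\theta\ge6M$, and $m_n\ge n^2$, then
$$
\E[\J(\Omega_n)]-\J(\Omega^*)\le\frac{C\,\J(\Omega_1)}{n},
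$$
where $C$ does not depend on $\Omega_1$.
\end{thm*}

Our contributions are as follows.
\begin{itemize}
\item We construct a single Lipschitz field $W$ along which every shape improves, at a rate proportional to its optimality gap. This gives \eqref{eq:PL}.
\item We prove a Monte Carlo rate for the shape derivative that is uniform over $\mathcal{S}$, although the dual norm is of $L^1$ type.
\item We show that $\mathcal{K}_n<0$ whenever the gap exceeds a multiple of the sampling error, and deduce convergence of the whole sequence.
\item We show that \eqref{eq:PL} fails for a thin spheroid in $\R^3$. Thus the planar statement in (A) does not extend to all convex bodies in space.
\end{itemize}

\subsection{Outline}
Section \ref{sec:back} introduces the states, the shape derivative and the algorithm. Section \ref{sec:theory} proves gradient domination and convergence under Assumption \ref{ass:main}. Section \ref{sec:app} verifies this assumption in settings (A) and (B), which completes the proof of the main theorem, and gives the counterexample. We conclude in Section \ref{sec:conc}.

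\section{Background material}
\label{sec:back}

In this section we fix notation and describe the SSD for shapes. The set $Q$ is compact and convex with $C^1$ boundary. We fix a compact set $Q'\subset\inte Q$, and assume that each $K(\xi)\subset\inte Q'$ is the closure of a $C^2$ domain. We also fix $\zeta_0,\zeta\in C_c^\infty(\inte Q)$, with $\zeta_0=1$ near $Q'$ and $\zeta=1$ near the support of $\zeta_0$. Outer unit normals are denoted by $\nu$, and functions in $H^1_0(\Omega)$ are extended by zero. The positive constants $c,C$ never depend on $\xi$ or on $\Omega\in\mathcal{S}$.

\begin{defn}[State]
For $\Omega\in\mathcal{S}$, the state $u=u(\xi,\Omega)$ minimizes $\int|\nabla u|^2$ among functions in $H^1_0(\Omega)$ equal to $1$ on $K(\xi)$. We also call it the potential of $K(\xi)$ in $\Omega$.
\end{defn}

We have $0\le u\le1$. If $\varphi\in H^1(\R^d)$ vanishes on $K(\xi)$, then
\begin{equation}
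\label{eq:weak}
\int\nabla u\cdot\nabla\varphi=0\ \mbox{ if }\varphi\in H^1_0(\Omega),\qquad
\int\nabla u\cdot\nabla\varphi\le0\ \mbox{ if }\varphi\ge0.
\end{equation}
The inequality holds because $(u-t\varphi)_+$ is a competitor for every $t>0$.

Let $\xx$ be the Banach space of Lipschitz fields $V\colon\R^d\to\R^d$ that vanish on $Q'$, normed by the Lipschitz constant. With $S(p):=|p|^2I-2p\otimes p$, the shape derivative is
\begin{equation}
\label{eq:deriv}
j'(\xi,\Omega)[V]=\int_\Omega S(\nabla u):DV+\lambda\int_\Omega\dv V,\qquad \J'(\Omega)=\E[j'(\cdot,\Omega)].
\end{equation}
The tensor $S(\nabla u)$ is divergence free wherever $u$ is harmonic. For smooth $\Omega$ this gives Hadamard's formula $j'(\xi,\Omega)[V]=\int_{\partial\Omega}(\lambda-|\nabla u|^2)V\cdot\nu$.

\begin{defn}[Directions and slope]
\label{def:dir}
We set
$$
\mathcal{V}:=\{V\in\xx:\|V\|_\xx\le1,\ V\cdot\nu\ge0\mbox{ on }\partial Q\},\qquad
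\eta(\Omega):=\max_{V\in\mathcal{V}}\big(-\J'(\Omega)[V]\big).
$$
\end{defn}

The maximum exists, because $\mathcal{V}$ is compact for locally uniform convergence and the gradients then converge weak-$*$ in $L^\infty$. The same argument applies to line 4 of Algorithm \ref{alg:ssd}. Clearly $\eta(\Omega)\le\|\J'(\Omega)\|_{\xx^*}$.

\begin{algorithm}[h!]
\begin{algorithmic}[1]
\State \textbf{Input:} step sizes $t_n\in(0,1/2]$, batch sizes $m_n\ge1$, initial set $\Omega_1\in\mathcal{S}$.
\For{$n=1,2,\dots$}
\State draw new independent samples $\xi_{n,1},\dots,\xi_{n,m_n}$.
\State find $V_n\in\argmin\big\{m_n^{-1}\sum_{i}j'(\xi_{n,i},\Omega_n)[V]:V\in\mathcal{V}\big\}$.
\State set $\Omega_{n+1}=(\id+t_nV_n)(\Omega_n)$.
\EndFor
\end{algorithmic}
\caption{Stochastic Steepest Descent Method (SSD) for shapes}
\label{alg:ssd}
\end{algorithm}

This is the method of \cite{CH23} with the shape update of \cite{DHH23}. We allow batches, and we impose $Q\subset\Omega$ through the sign condition in $\mathcal{V}$. As in \cite{CH23}, measurability of the data and of the selections $V_n$ is a standing assumption. We write $\mathcal{F}_n$ for the $\sigma$-algebra generated by the samples drawn before step $n$.

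\begin{lem}
\label{lem:descent}
Let $\Omega\in\mathcal{S}$, $V\in\mathcal{V}$ and $0\le t\le1/2$. Then $\Omega^t:=(\id+tV)(\Omega)$ belongs to $\mathcal{S}$ and
$$
\J(\Omega^t)\le\J(\Omega)+t\J'(\Omega)[V]+Ct^2\J(\Omega).
$$
\end{lem}
\begin{proof}
For $0\le s\le1/2$ the map $T_s=\id+sV$ is a bi-Lipschitz homeomorphism of $\R^d$. By convexity, $T_s(y)\notin\inte Q$ for $y\in\partial Q$. So for $x\in\inte Q$ the path $s\mapsto T_s^{-1}(x)$ never meets $\partial Q$. Hence $Q\subset T_t(Q)\subset\Omega^t$.

Since $T_t$ fixes $K(\xi)$, the function $u\circ T_t^{-1}$ is a competitor in $\Omega^t$. Therefore
$$
j(\xi,\Omega^t)\le\int_\Omega\big(|DT_t^{-\mathsf T}\nabla u|^2+\lambda\big)\det DT_t.
$$
Expanding the integrand in $t$ and taking expectations gives the result.
\end{proof}

\section{Theory}
\label{sec:theory}

In this section we prove gradient domination and deduce convergence. For a function $v$ without critical points, we denote by $\kappa_1,\dots,\kappa_{d-1}$ the principal curvatures of its level sets and by $H$ their sum. They are non-negative when the superlevel sets are convex.

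\begin{assumption}
\label{ass:main}
There is a convex set $\Omega^*\in\mathcal{S}$ of class $C^3$, with positive principal curvatures and states $u^*=u(\xi,\Omega^*)$, such that the following hold.
\begin{itemize}
\item[(i)] $\E|\nabla u^*|^2=\lambda$ on $\partial\Omega^*$.
\item[(ii)] There are a compact set $K'$, contained in $\inte K(\xi)$ for every $\xi$, and a positive harmonic function $v$ in $\Omega^*\setminus K'$, which vanishes on $\partial\Omega^*$ and has no critical points. It satisfies $\nabla v\cdot\nu\le0$ on $\partial Q$ and on every $\partial K(\xi)$, $H\ge0$ in $\Omega^*\setminus Q$, and
\begin{equation}
\label{eq:curv}
v\,(H-\kappa_i)\le|\nabla v|\quad\mbox{in }\Omega^*\setminus K',\qquad i=1,\dots,d-1.
\end{equation}
\item[(iii)] There are $\beta\ge0$ and $c_0>0$ such that, in $\Omega^*\setminus Q$ and for every $\xi$,
\begin{gather*}
\beta u^*\le1,\qquad \frac{v\,\nabla v\cdot\nabla u^*}{|\nabla v|^2}\ge u^*-\frac\beta8(u^*)^2,\\
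\E\big[(1-\beta u^*)|\nabla u^*|^2\big]\ge\lambda+c_0\dist(\cdot,\partial\Omega^*).
\end{gather*}
\end{itemize}
\end{assumption}

Condition (i) is the Bernoulli condition, and (iii) asks that the random states resemble multiples of $v$ outside $Q$. Notice that \eqref{eq:curv} is automatic when $d=2$. We do not assume that $\Omega^*$ is a minimizer.

Let $\Pi$ be the nearest point projection onto $\overline{\Omega^*}$. We define
\begin{equation}
\label{eq:field}
V^*:=\begin{cases}-v\,\nabla v/|\nabla v|^2&\mbox{in }\Omega^*\setminus K',\\ \Pi-\id&\mbox{in }\R^d\setminus\Omega^*,\end{cases}
\qquad W:=(1-\zeta)V^*,\qquad M:=\|W\|_\xx.
\end{equation}
The function $v$ is $C^2$ up to $\partial\Omega^*$, where $\nabla v\ne0$ by Hopf's lemma. Both pieces of $V^*$ vanish on $\partial\Omega^*$. Thus $W$ is Lipschitz, and $W/M\in\mathcal{V}$ by (ii). In the plane, the inner piece is the infinitesimal form of the affine stretch in Gr\"otzsch's problem \cite{Ahl06}.

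\begin{lem}
\label{lem:field}
Almost everywhere outside $K'$ it holds that $S(p):DV^*\le|p|^2$ for all $p\in\R^d$. Moreover, $\dv V^*\ge-1$ in $\Omega^*\setminus Q$ and $\dv V^*\le-1$ outside $\overline{\Omega^*}$.
\end{lem}
\begin{proof}
Recall that $S(p):DV^*=|p|^2\dv V^*-2p\cdot DV^*p$. Outside $\overline{\Omega^*}$, the matrix $D\Pi$ is symmetric, lies between $0$ and $I$, and annihilates the normal direction. So $\dv V^*\le-1$ and $p\cdot DV^*p\ge-|p|^2$, which gives the claims there.

Inside, write $V^*=hN$ with $N=-\nabla v/|\nabla v|$ and $h=v/|\nabla v|$. Let $\tau_i$ be orthonormal principal directions of the level set. Then
$$
\nabla h=-N-h\nabla\log|\nabla v|,\qquad DN\,\tau_i=\kappa_i\tau_i,\qquad \tau_i\cdot DN\,N=\partial_{\tau_i}\log|\nabla v|.
$$
Since $v$ is harmonic,
\begin{equation}
\label{eq:flow}
\partial_N\log|\nabla v|=-H.
\end{equation}
The mixed terms $N\cdot DV^*\tau_i$ and $\tau_i\cdot DV^*N$ cancel. Hence the symmetric part of $DV^*$ is diagonal in the frame $(N,\tau_i)$, with entries $-1+hH$ and $h\kappa_i$. It follows that $\dv V^*=-1+2hH$ and
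$$
S(p):DV^*=(p\cdot N)^2+\sum_i\big(2h(H-\kappa_i)-1\big)(p\cdot\tau_i)^2.
$$
We conclude by (ii).
\end{proof}

Next we split the optimality gap into two non-negative parts. For $\Omega\in\mathcal{S}$, let $e:=u-u^*=e_+-e_-$. These functions vanish on $K(\xi)$. Since $0\le e_+\le u$ and $0\le e_-\le u^*$, we have $e_+\in H^1_0(\Omega)$ and $e_-\in H^1_0(\Omega^*)$. Set
$$
G_-:=\E\int|\nabla e_-|^2-\lambda|\Omega^*\setminus\Omega|,\qquad
G_+:=\lambda|\Omega\setminus\Omega^*|-\E\int|\nabla e_+|^2.
$$

\begin{lem}
\label{lem:gap}
For every $\Omega\in\mathcal{S}$ we have $G_\pm\ge0$, and the gap $G:=\J(\Omega)-\J(\Omega^*)$ equals $G_-+G_+$. Furthermore,
\begin{equation}
\label{eq:growth}
|\Omega\triangle\Omega^*|+\E\int|\nabla(u-u^*)|^2\le C\big(\sqrt G+G\big).
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:weak}, $\int\nabla u\cdot\nabla e_+=\int\nabla u^*\cdot\nabla e_-=0$. Hence
$$
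\int\big(|\nabla u|^2-|\nabla u^*|^2\big)=\int\nabla(u+u^*)\cdot\nabla(e_+-e_-)=\int|\nabla e_-|^2-\int|\nabla e_+|^2,
$$
so that $G=G_-+G_+$. Almost everywhere in $\Omega^*\setminus\Omega$ we have $e_-=u^*$ and $\nabla e_-=\nabla u^*$. Condition (iii) therefore gives
\begin{equation}
\label{eq:Gminus}
G_-\ge c_0\int_{\Omega^*\setminus\Omega}\dist(\cdot,\partial\Omega^*).
\end{equation}

For $G_+$ we use a classical flux comparison. Put $q=|\nabla u^*|$ on $\partial\Omega^*$. Green's formula gives
$$
\int|\nabla e_+|^2=-\int\nabla u^*\cdot\nabla e_+=\int_{\partial\Omega^*}qu.
$$
The normal coordinates $x=y+s\nu(y)$ outside $\Omega^*$ have Jacobian $\omega=\prod_i(1+s\kappa_i(y))\ge1+cs$. Integrating along the normal rays, we obtain
$$
\int_{\partial\Omega^*}qu\le\int_{\Omega\setminus\Omega^*}|\nabla u|\,\frac{q\circ\Pi}{\omega}.
$$
As $e_+=u$ outside $\Omega^*$, it follows that
$$
\int|\nabla e_+|^2=2\int_{\partial\Omega^*}qu-\int|\nabla e_+|^2
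\le\int_{\Omega\setminus\Omega^*}\Big(2|\nabla u|\frac{q\circ\Pi}{\omega}-|\nabla u|^2\Big)
\le\int_{\Omega\setminus\Omega^*}\frac{(q\circ\Pi)^2}{\omega^2}.
$$
By (i), $G_+\ge\lambda\int_{\Omega\setminus\Omega^*}(1-\omega^{-2})\ge0$.

Together with \eqref{eq:Gminus}, this yields $G\ge c\int_{\Omega\triangle\Omega^*}\min\{1,\dist(\cdot,\partial\Omega^*)\}$. Thus $|\Omega\triangle\Omega^*|\le Cs+CG/s$ for all $s\in(0,1]$, and we optimize over $s$. Finally, $\E\int|\nabla e|^2=G_--G_++\lambda|\Omega\triangle\Omega^*|$, which completes \eqref{eq:growth}.
\end{proof}

In particular $\Omega^*$ solves \eqref{eq:prob}, and is unique up to a null set. We can now prove the central inequality.

\begin{thm}[Gradient domination]
\label{thm:dom}
Under Assumption \ref{ass:main}, every $\Omega\in\mathcal{S}$ satisfies
\begin{equation}
\label{eq:star}
\J'(\Omega)[W]\le-\tfrac12\big(\J(\Omega)-\J(\Omega^*)\big).
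\end{equation}
In particular, \eqref{eq:PL} holds.
\end{thm}
\begin{proof}
Fix $\xi$ and write $K=K(\xi)$. We insert $u=u^*+e$ into \eqref{eq:deriv}. The term $\int S(\nabla u^*):DW$ is zero, because $W$ vanishes near $K$ and on $\partial\Omega^*$. Similarly $\int_{\Omega^*}\dv W=0$. Thus $j'(\xi,\Omega)[W]=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\int S(\nabla e):DW,\\
I_2&=2\int\nabla e\cdot\big(\nabla u^*\dv W-(DW+DW^{\mathsf T})\nabla u^*\big),\\
I_3&=\lambda\int_{\Omega\setminus\Omega^*}\dv W-\lambda\int_{\Omega^*\setminus\Omega}\dv W.
\end{align*}

\emph{The quadratic term.} The function $e$ is harmonic in $\inte Q\setminus K$ and vanishes on $\partial K$, so it is $C^1$ up to $\partial K$. On $\partial K$ we have $S(\nabla e)\nu=-|\nabla e|^2\nu$. The divergence theorem gives Rellich's identity
$$
\int_{\R^d\setminus K}S(\nabla e):D(\zeta V^*)=\int_{\partial K}|\nabla e|^2\,V^*\cdot\nu,
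$$
and the right-hand side is non-negative by (ii). Since $W=V^*-\zeta V^*$, Lemma \ref{lem:field} yields
\begin{equation}
\label{eq:I1}
I_1\le\int|\nabla e_+|^2+\int|\nabla e_-|^2.
\end{equation}

\emph{The linear term.} Define
$$
z:=-W\cdot\nabla u^*,\qquad A:=\nabla u^*\otimes W-W\otimes\nabla u^*
$$
in $\Omega^*$, and extend both by zero. They are Lipschitz and vanish near $K$. Using $\Delta u^*=0$, one checks that the bracket in $I_2$ equals $\nabla z+\dv A$. As $A$ is antisymmetric, $\dv A$ is orthogonal to gradients. Hence $I_2=2\int\nabla e\cdot\nabla z$.

Let $\Phi(0)=0$ and $\Phi'(s)=\frac34+\frac14(1-\beta s)_+$ for $s\ge0$. Then $\Phi$ is increasing, and $\Phi(s)=s-\beta s^2/8$ when $\beta s\le1$. Consider
$$
\varphi:=z-\Phi(e_-)\in H^1_0(\Omega^*),
$$
which vanishes on $K$. In $\Omega^*\setminus Q$, condition (iii) says that $z\ge\Phi(u^*)\ge\Phi(e_-)$. So $\varphi_-$ is supported in $Q$ and belongs to $H^1_0(\Omega)$. We apply \eqref{eq:weak} to $u$ with $\varphi_+$ and $\varphi_-$, and to $u^*$ with $\varphi$. This gives $\int\nabla e\cdot\nabla\varphi\le0$, that is,
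\begin{equation}
\label{eq:I2}
I_2\le-2\int\Phi'(e_-)|\nabla e_-|^2\le-\frac32\int|\nabla e_-|^2-\frac12\int_{\Omega^*\setminus\Omega}(1-\beta u^*)|\nabla u^*|^2.
\end{equation}

\emph{The volume term.} We have $W=V^*$ outside $Q$, so Lemma \ref{lem:field} gives
\begin{equation}
\label{eq:I3}
I_3\le\lambda|\Omega^*\setminus\Omega|-\lambda|\Omega\setminus\Omega^*|.
\end{equation}

We add \eqref{eq:I1}--\eqref{eq:I3} and take expectations. By (iii), the last integral in \eqref{eq:I2} has expectation at least $\lambda|\Omega^*\setminus\Omega|$. Therefore
$$
\J'(\Omega)[W]\le-G_+-\tfrac12G_-,
$$
and Lemma \ref{lem:gap} gives \eqref{eq:star}. Since $W/M\in\mathcal{V}$, inequality \eqref{eq:PL} follows.
\end{proof}

\begin{remark}
Inequality \eqref{eq:star} is the analogue of $f'(x)[x^*-x]\le f(x^*)-f(x)$ for a convex function, with $W$ in place of $x^*-x$. It holds even when $\Omega$ is not homeomorphic to $\Omega^*$. It also shows that every $\Omega\in\mathcal{S}$ with $\eta(\Omega)=0$ has the same states as $\Omega^*$. Stationary shapes with genuine slits or holes therefore do not exist.
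\end{remark}

We turn to the sampling error. Averages of bounded $L^1$-valued random variables obey no uniform rate in general. Here a rate holds because all samples share one integrable envelope. We measure the uncertainty by
$$
\sigma:=\sup_{\Omega\in\mathcal{S}}\ \sup_{\xi,\xi'}\|u(\xi,\Omega)-u(\xi',\Omega)\|_{L^\infty}\le1.
$$

\begin{lem}
\label{lem:MC}
For $\Omega\in\mathcal{S}$ and independent samples $\xi_1,\dots,\xi_m$,
$$
\E\Big\|\frac1m\sum_{i=1}^mj'(\xi_i,\Omega)-\J'(\Omega)\Big\|_{\xx^*}\le\frac{C\sigma}{\sqrt m},
$$
where $C$ depends only on $Q$ and $Q'$.
\end{lem}
\begin{proof}
The function $\tilde u_\xi=(1-\zeta_0)u(\xi,\Omega)\in H^1_0(\Omega\setminus Q')$ solves
$$
-\Delta\tilde u_\xi=F_\xi:=2\nabla\zeta_0\cdot\nabla u+u\Delta\zeta_0\quad\mbox{in }\Omega\setminus Q'.
$$
Interior estimates for harmonic functions give $\|F_\xi\|_{C^{d+1}}\le C$ and $\|F_\xi-F_{\xi'}\|_{C^{d+1}}\le C\sigma$. We expand in a Fourier series on a cube containing $Q$:
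$$
F_\xi=\zeta F_\xi=\sum_{k\in\mathbf{Z}^d}a_k(\xi)\,\zeta\psi_k,\qquad|\psi_k|\le1.
$$
Then $|a_k(\xi)|\le\alpha_k$ and $|a_k(\xi)-a_k(\xi')|\le\sigma\alpha_k$, where $\alpha_k=C(1+|k|)^{-d-1}$.

Let $z_k\in H^1_0(\Omega\setminus Q')$ solve $-\Delta z_k=\zeta\psi_k$. Poincar\'e's inequality on $Q$, for functions vanishing on $Q'$, gives $\|\nabla z_k\|_{L^2}\le C$. The deterministic function $\Upsilon=\sum_k\alpha_k|\nabla z_k|$ therefore satisfies
$$
\|\Upsilon\|_{L^2}\le C,\qquad|\nabla\tilde u_\xi|\le\Upsilon,\qquad|\nabla\tilde u_\xi-\nabla\tilde u_{\xi'}|\le\sigma\Upsilon\quad\mbox{a.e.}
$$
So at almost every point, the empirical mean of $S(\nabla\tilde u_\xi)$ has standard deviation at most $C\sigma m^{-1/2}\Upsilon^2$. Its expected error in $L^1$ is thus at most $C\sigma m^{-1/2}$.

For $V\in\xx$, the field $\zeta V$ is supported where $u$ is harmonic. Hence
$$
\int S(\nabla u):DV=\int S(\nabla\tilde u_\xi):D\big((1-\zeta)V\big).
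$$
Since $\|(1-\zeta)V\|_\xx\le C\|V\|_\xx$ and the volume term is deterministic, the result follows.
\end{proof}

The rest of the argument is the recursion familiar from stochastic conditional gradient methods \cite{HL16}.

\begin{thm}[Global convergence]
\label{thm:conv}
Suppose that Assumption \ref{ass:main} holds. Let $\{\Omega_n\}$ be generated by Algorithm \ref{alg:ssd} and set $G_n=\J(\Omega_n)-\J(\Omega^*)$. Then
\begin{equation}
\label{eq:Kn}
\mathcal{K}_n:=\E\big[\J'(\Omega_n)[V_n]\,\big|\,\mathcal{F}_n\big]\le-\frac{G_n}{2M}+\frac{C\sigma}{\sqrt{m_n}}.
\end{equation}
Moreover, the following hold.
\begin{itemize}
\item[(a)] If $\{t_n\}\in\ell^2\setminus\ell^1$ and $\sum t_nm_n^{-1/2}<\infty$, then $G_n\to0$ and $|\Omega_n\triangle\Omega^*|\to0$ almost surely.
\item[(b)] If $t_n=\min\{1/2,\theta/n\}$ with $\theta\ge6M$, and $m_n\ge n^2$, then $\E[G_n]\le C_\theta\J(\Omega_1)/n$ and $\E|\Omega_n\triangle\Omega^*|=\mathcal{O}(n^{-1/2})$.
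\item[(c)] If $\{t_n\}\in\ell^2\setminus\ell^1$ and $m_n=m$ is constant, then $\limsup\E[G_n]\le CM\sigma m^{-1/2}$.
\end{itemize}
\end{thm}
\begin{proof}
The field $V_n$ does at least as well as $W/M$ for the sampled derivative. Hence \eqref{eq:Kn} follows from \eqref{eq:star} and Lemma \ref{lem:MC}. With Lemma \ref{lem:descent}, we obtain
\begin{equation}
\label{eq:rec}
\E[G_{n+1}|\mathcal{F}_n]\le(1+Ct_n^2)G_n-\frac{t_n}{2M}G_n+C\Big(t_n^2+\frac{\sigma t_n}{\sqrt{m_n}}\Big).
\end{equation}

In case (a), the Robbins--Siegmund lemma \cite{RS71} shows that almost surely $G_n$ converges and $\sum t_nG_n<\infty$. As $\sum t_n=\infty$, the limit is zero.

In case (b), there is $n_0\ge2$ such that $\E[G_{n+1}]\le(1-2/n)\E[G_n]+C_\theta/n^2$ for $n\ge n_0$. For $n\le n_0$, \eqref{eq:rec} gives $\E[G_n]\le C_\theta\J(\Omega_1)$, because $\J(\Omega_1)\ge\J(\Omega^*)>0$. The rate follows by induction. In both (a) and (b), the statement about the shapes follows from \eqref{eq:growth}.

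In case (c), for large $n$ we have
$$
\E[G_{n+1}]\le\Big(1-\frac{t_n}{4M}\Big)\E[G_n]+t_n\big(o(1)+C\sigma m^{-1/2}\big),
$$
which gives the claim.
\end{proof}

\begin{remark}
By (b), an expected gap of $\epsilon$ costs $\mathcal{O}(\epsilon^{-1})$ deformations and $\mathcal{O}(\epsilon^{-3})$ solutions of the state equation. If $K$ is deterministic then $\sigma=0$, and \eqref{eq:rec} gives the rate $\mathcal{O}(1/n)$ with one solution per step. The field $W$ appears only in the analysis.
\end{remark}

\section{Applications}
\label{sec:app}

In this section we verify Assumption \ref{ass:main} in settings (A) and (B), and then give a convex body for which gradient domination fails. We use the following known results.
\begin{itemize}
\item[(F1)] The potential of a convex body in a bounded convex domain has convex superlevel sets and no critical points \cite{Lew77}.
\item[(F2)] For every convex body $K$ and every $\lambda>0$, there is a unique convex domain $\Omega(K,\lambda)$ in which the potential of $K$ satisfies $|\nabla u|^2=\lambda$ on the outer boundary. We call it the Bernoulli domain. It increases with $K$ and decreases with $\lambda$ \cite{HS00}, and its boundary is analytic \cite{KN77}.
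\item[(F3)] For convex bodies $K_1$ and $K_2$, it holds that $\frac12\Omega(K_1,\lambda)+\frac12\Omega(K_2,\lambda)\subset\Omega(\frac12K_1+\frac12K_2,\lambda)$ \cite{BS09}.
\end{itemize}

\begin{lem}
\label{lem:strict}
If $K_0$ is a smooth convex body with positive principal curvatures, then $\Omega_0=\Omega(K_0,\lambda)$ has positive principal curvatures.
\end{lem}
\begin{proof}
Place the origin in $\inte K_0$, and let $R_\phi$ be the rotation by the angle $\phi$ in an arbitrary two-dimensional plane. The support function of $K_0$ is smooth and positive on the sphere. Hence
$$
\tfrac12R_\phi K_0+\tfrac12R_{-\phi}K_0\subset sK_0,\qquad s=1+C\phi^2.
$$
By (F3), (F2) and scaling,
$$
\tfrac12R_\phi\Omega_0+\tfrac12R_{-\phi}\Omega_0\subset\Omega(sK_0,\lambda)\subset\Omega(sK_0,\lambda/s^2)=s\Omega_0.
$$
So the second differences of the support function of $\Omega_0$ along great circles are at most $C\phi^2$. This bounds the radii of curvature of $\Omega_0$ from above.
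\end{proof}

Both settings are perturbations of a nominal problem. Given a smooth domain $\Omega_0$, let $\Omega_\rho$ be bounded by the normal graph of $\rho$ over $\partial\Omega_0$. Here $\rho$ lies in a small ball $\mathcal{U}$ about zero in $C^{3,1/2}(\partial\Omega_0)$. We consider two nominal families:
\begin{itemize}
\item[(N1)] $\Omega_0$ is as in Lemma \ref{lem:strict}, and $v_\rho$ is $\lambda^{-1/2}$ times the potential of $K_0$ in $\Omega_\rho$;
\item[(N2)] $\Omega_0=B_1$, and $v_\rho$ is $|\partial B_1|$ times the Green function of $\Omega_\rho$ with pole at $0$.
\end{itemize}
In both cases $|\nabla v_0|=1$ on $\partial\Omega_0$. We suppose that $Q\subset\Omega_0$ and that $\inte Q'$ contains $K_0$ or the pole.

\begin{lem}
\label{lem:pert}
Fix a nominal family, the sets $Q$ and $Q'$, and $\Lambda\ge1$. There is $\epsilon_1>0$ with the following property. Suppose that $\Lambda^{-1}\le\gamma(\xi)\le\Lambda$, that $\E[\gamma^2]=1$, and that
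\begin{equation}
\label{eq:close}
|\lambda^{-1/2}u(\xi,\Omega_\rho)-\gamma(\xi)v_\rho|\le\epsilon\le\epsilon_1\quad\mbox{in }\Omega_\rho\setminus Q',\mbox{ for all }\xi\mbox{ and }\rho\in\mathcal{U}.
\end{equation}
Then there is $\rho\in\mathcal{U}$ with $\|\rho\|\le C\epsilon$ such that $\Omega^*=\Omega_\rho$ is convex, has positive principal curvatures and satisfies {\rm(i)}. Moreover, {\rm(iii)} holds for every harmonic function $v$ in $\Omega^*\setminus Q'$ that vanishes on $\partial\Omega^*$ and satisfies $|v-v_\rho|\le\epsilon_1$ in $\Omega^*\setminus Q'$.
\end{lem}
\begin{proof}
Let $F(\rho),F_0(\rho)\in C^{2,1/2}(\partial\Omega_0)$ be the values of $\lambda^{-1}\E|\nabla u(\cdot,\Omega_\rho)|^2$ and $|\nabla v_\rho|^2$ on the graph of $\rho$. Pull the equations back to $\Omega_0$ by a map that is affine in $\rho$ and is the identity outside a thin collar of $\partial\Omega_0$. The $\rho$-derivatives of the solutions then solve elliptic problems with zero boundary values and right-hand sides supported in the collar. The energy estimate and local Schauder estimates bound $F$ and $F_0$ in $C^2(\mathcal{U})$, with constants independent of $K(\xi)$ and $\epsilon$. By \eqref{eq:close} and Schauder estimates, $\|F-F_0\|\le C\epsilon$ on $\mathcal{U}$. Interpolation then gives $\|DF(0)-DF_0(0)\|\le C\sqrt\epsilon$.

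We have $F_0(0)=1$ and
\begin{equation}
\label{eq:lin}
DF_0(0)\phi=-2(\partial_\nu\dot v+H\phi).
\end{equation}
Here $\dot v$ is the harmonic extension of $\phi$ to $\Omega_0$ in case (N2), and to $\Omega_0\setminus K_0$ with zero values on $\partial K_0$ in case (N1). Since $H>0$, the corresponding Robin problem is uniquely solvable, and \eqref{eq:lin} is an isomorphism from $C^{3,1/2}$ onto $C^{2,1/2}$. The inverse function theorem now gives $\rho$ with $F(\rho)=1$ and $\|\rho\|\le C\epsilon$. This proves the first claim.

For the second claim, $o(1)$ denotes quantities that tend to zero with $\epsilon_1$, uniformly in $\xi$. By \eqref{eq:flow}, $|\nabla v_0|$ is non-decreasing along gradient lines as they leave $\partial\Omega_0$. It increases at a positive rate near $\partial\Omega_0$, where $H>0$. We may therefore fix $b,c>0$ such that
\begin{equation}
\label{eq:slack}
b\Lambda v_0\le\tfrac12,\qquad(1-b\Lambda v_0)|\nabla v_0|^2\ge1+2c\dist(\cdot,\partial\Omega_0)\quad\mbox{in }\Omega_0\setminus Q.
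\end{equation}
Put $w=\lambda^{-1/2}u^*$ and $\beta=\lambda^{-1/2}b$. By Schauder estimates, $w-\gamma v$ and $v-v_\rho$ are $o(1)$ in $C^2(\overline{\Omega^*}\setminus Q)$. Both vanish on $\partial\Omega^*$, where $|\nabla v|\ge1/2$. Thus $w=\gamma v(1+r)$ with $\|r\|_{C^1}=o(1)$. It follows that $bw\le1$ and
$$
\frac{v\,\nabla v\cdot\nabla w}{|\nabla v|^2}=w+\gamma v^2\,\frac{\nabla v\cdot\nabla r}{|\nabla v|^2}\ge w-o(1)w^2\ge w-\frac b8w^2.
$$
Finally, the function $\E[(1-bw)|\nabla w|^2]-1$ vanishes on $\partial\Omega^*$. After pulling back, it differs by $o(1)$ in $C^1$ from $(1-b\E[\gamma^3]v_0)|\nabla v_0|^2-1$. Since $\E[\gamma^3]\le\Lambda$, \eqref{eq:slack} shows that it is at least $c\dist(\cdot,\partial\Omega^*)$. These are the three inequalities in (iii).
\end{proof}

\subsection{Application 1 (a convex body with an uncertain surface)}
Let $K_0$ and $\Omega_0$ be as in (N1). For small $|s|$, write $K_s$ for the parallel body at signed distance $s$ from $K_0$. We take $Q=K_0+\overline B_\delta\subset\Omega_0$ and $Q'=K_0+\overline B_{\delta/2}$. The boundary of $K(\xi)$ is a normal graph over $\partial K_0$ of height at most $\varepsilon$ and slope at most $1$. In particular, $K(\xi)$ need not be convex.

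\begin{proposition}
\label{prop:A}
Suppose that
\begin{equation}
\label{eq:strict}
v_0(H-\kappa_i)<|\nabla v_0|\quad\mbox{in }\overline{\Omega_0}\setminus\inte K_0,\qquad i=1,\dots,d-1.
\end{equation}
Then Assumption \ref{ass:main} holds for all sufficiently small $\varepsilon$. Condition \eqref{eq:strict} holds if $d=2$, if $K_0$ is a ball, or if $\lambda\ge\lambda_0(K_0)$.
\end{proposition}
\begin{proof}
\emph{Verifying conditions {\rm(i)} and {\rm(iii)}.} For any $\Omega\in\mathcal{S}$, the potential of $K_{-2\varepsilon}$ in $\Omega$ dominates its potential in $\inte Q$. It is therefore at least $1-C\varepsilon$ on $K_\varepsilon$. By the maximum principle, the potentials in $\Omega$ of any two bodies between $K_{-2\varepsilon}$ and $K_\varepsilon$ differ by at most $C\varepsilon$.

So \eqref{eq:close} holds with $\gamma=1$ and $\epsilon=C\varepsilon$, and Lemma \ref{lem:pert} provides $\Omega^*$. Take $K'=K_{-2\varepsilon}$, and let $v$ be $\lambda^{-1/2}$ times its potential in $\Omega^*$. The same lemma gives (iii).

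\emph{Verifying condition {\rm(ii)}.} By (F1), $v$ has no critical points and $H\ge0$. As $\varepsilon\to0$, the ring $\Omega^*\setminus K'$ converges to $\Omega_0\setminus K_0$ in $C^{3,1/2}$. After pulling back, $v\to v_0$ in $C^2$ up to the boundary. Hence \eqref{eq:strict} implies \eqref{eq:curv}.

On $\partial K(\xi)$, the angle between $-\nabla v$ and $\nu$ is at most $\pi/4+o(1)$. At a point $x=y+\delta\nu\in\partial Q$ with $y\in\partial K_0$, the convex set $\{v_0\ge v_0(x)\}$ contains $y$ in its interior. So $\nabla v_0(x)\cdot\nu<0$, and this strict inequality persists for $v$.

\emph{Verifying \eqref{eq:strict}.} If $d=2$, the left-hand side is zero. If $K_0$ is a ball centred at the origin and $\Omega_0=B_{R_0}$, the ratio of the two sides is $1-(|x|/R_0)^{d-2}<1$.

Finally, let $\ell=\lambda^{-1/2}\to0$. At each boundary point, $K_0$ lies between two tangent balls of fixed radii. Comparing with their radial solutions through (F2), we find that $\partial\Omega_0$ lies at distance $\ell+\mathcal{O}(\ell^2)$ from $K_0$ and that
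$$
v_0=\big(\ell-\dist(\cdot,K_0)\big)_++\mathcal{O}(\ell^2).
$$
Dilate by $1/\ell$ about any point of $\partial K_0$, and rotate. The rescaled solutions converge locally uniformly to $(1-x_d)_+$ in $\{x_d\ge0\}$, and their free boundaries become flat. The regularity theorem for flat free boundaries \cite{AC81,DS11}, with \cite{KN77}, gives uniform $C^{2,1/2}$ bounds near the free boundary. Schauder estimates give such bounds elsewhere. The convergence is therefore in $C^2$, so that $\ell\kappa_i\to0$ uniformly. Since $v_0\le\ell$ and $|\nabla v_0|\ge1$, condition \eqref{eq:strict} follows.
\end{proof}

\begin{remark}
The proof shows that $\sigma\le C\varepsilon$ and that $M$ stays bounded as $\varepsilon\to0$. By Theorem \ref{thm:conv}(c), the method with one sample per step therefore satisfies $\limsup\E[G_n]\le C\varepsilon$ from every initial set.
\end{remark}

\subsection{Application 2 (convex bodies with an arbitrary law)}
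We now consider setting (B), where the uncertainty is not small relative to the body. Write $\capa(K,\Omega)$ for the Dirichlet energy of the potential of $K$ in $\Omega$. For small $\lambda$, define $R$ by
\begin{equation}
\label{eq:R}
\E\big[\capa(K,B_R)^2\big]=\lambda|\partial B_R|^2.
\end{equation}
The left-hand side decreases continuously in $R$, so $R$ is well defined. It tends to infinity as $\lambda\to0$, uniformly in the law of $K$. We take $Q=\overline B_{\tau R}$ and $Q'=\overline B_{\tau R/2}$.

\begin{proposition}
\label{prop:B}
There is $\lambda_1(a,\tau,d)>0$ such that Assumption \ref{ass:main} holds in setting {\rm(B)}.
\end{proposition}
\begin{proof}
Dilate space by $1/R$ and replace $\lambda$ by $\lambda R^2$, which multiplies $\J$ by a constant. Then $B_{a/R}\subset K(\xi)\subset\overline B_{1/R}$, the sets $Q$ and $Q'$ are fixed, and \eqref{eq:R} holds with $B_1$ in place of $B_R$. We use the family (N2), and $o(1)$ refers to $R\to\infty$.

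\emph{Verifying conditions {\rm(i)} and {\rm(iii)}.} Put $\gamma=\capa(K,B_1)/(\sqrt\lambda\,|\partial B_1|)$, so that $\E[\gamma^2]=1$. The capacities of $B_{a/R}$ and $B_{1/R}$ are comparable, so $\gamma$ is bounded above and below.

Let $g_\rho$ be the Green function of $\Omega_\rho$. Then
$$
u(\xi,\Omega_\rho)=\capa(K,\Omega_\rho)\int g_\rho(\cdot,y)\,{\rm d}\pi(y)
$$
for a probability measure $\pi$ on $K$. The reciprocal of the capacity is the minimal Green energy of such measures, and $|g_\rho-g_0|\le C$ on $K\times K$. Since the capacities tend to zero, it follows that $\capa(K,\Omega_\rho)=(1+o(1))\capa(K,B_1)$. Also $g_\rho(x,y)=g_\rho(x,0)+o(1)$ for $x\notin Q'$ and $y\in K$. Hence \eqref{eq:close} holds with $\epsilon=o(1)$. Lemma \ref{lem:pert} gives (i) and (iii) with $v=v_\rho$.

\emph{Verifying condition {\rm(ii)}.} Take $K'=\{0\}$. The function $v$ is the radial function $v_0$ plus a harmonic function that is $o(1)$ in $C^2(\overline{\Omega^*})$. With $r=|x|$, this gives
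$$
\nabla v=-r^{1-d}\Big(\frac xr+o(1)r^{d-1}\Big),\qquad\kappa_i=\frac{1+o(1)r^{d-1}}r.
$$
So there are no critical points and $H>0$. By convexity, $x\cdot\nu\ge a|x|$ on $\partial K(\xi)$. Thus $\nabla v\cdot\nu<0$ there, and also on $\partial Q$. For $d\ge3$ we compute
$$
\frac{v(H-\kappa_i)}{|\nabla v|}=1-r^{d-2}+o(1)r^{d-2}\le1,
$$
which is \eqref{eq:curv}.
\end{proof}

Propositions \ref{prop:A} and \ref{prop:B}, with Lemma \ref{lem:gap} and Theorems \ref{thm:dom} and \ref{thm:conv}, prove the main theorem.

\subsection{Application 3 (a thin body in three dimensions)}
Our last example shows that a geometric condition beyond convexity is needed in space. A thin ring around a needle is pushed outwards by the field and pulled inwards by its own tension, and the two forces can balance.

\begin{proposition}
\label{prop:counter}
There are a deterministic spheroid $K_0\subset\R^3$, numbers $\lambda,\delta>0$ with $Q=K_0+\overline B_\delta\subset\Omega(K_0,\lambda)$, and smooth sets $D_r\in\mathcal{S}$ such that
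$$
\frac{\|\J'(D_r)\|_{\xx^*}}{\J(D_r)-\inf_{\mathcal{S}}\J}\to0\qquad\mbox{as }r\to0.
$$
\end{proposition}
\begin{proof}
Let $K_0$ have semi-axes $\delta,\delta,1$, and let $\Gamma_s$ be the equatorial circle of radius $s$. Write $U_\rho$ for the potential of $K_0$ in $\Omega_\rho$, and $U_\rho(s)$ for its value on $\Gamma_s$ when $\rho$ is axially symmetric. As $\lambda\to0$, the domain $\Omega_0$ exhausts $\R^3$. Hence $U_0(s)$ tends to the exterior potential
$$
\frac{\operatorname{arsinh}(f/s)}{\operatorname{arsinh}(f/\delta)},\qquad f=\sqrt{1-\delta^2}.
$$
Choosing first $\delta$ and then $\lambda$ small, we obtain $Q\subset\Omega_0$ and $U_0(1)^2>2\delta$. The analytic function $sU_0(s)^2$ is at most $2\delta$ at $s=2\delta$ and vanishes on $\partial\Omega_0$. It therefore has a strict local maximum at some $s_0>2\delta$.

Let $T$ be the closed $r$-neighbourhood of $\Gamma_s$, for $s$ near $s_0$, and put $\mu=1/\log(1/r)$. Let $P_{\rho,s}$ be the Green potential in $\Omega_\rho\setminus K_0$ of the line density $2\pi$ on $\Gamma_s$. Then $P_{\rho,s}=-\log\dist(\cdot,\Gamma_s)+\mathcal{O}(1)$ near $\Gamma_s$. By the maximum principle, the state of $\Omega_\rho\setminus T$ satisfies
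\begin{equation}
\label{eq:ring}
\big|u-U_\rho+\mu U_\rho(s)P_{\rho,s}\big|\le C\mu^2P_{\rho,s}\quad\mbox{in }\Omega_\rho\setminus(K_0\cup T).
\end{equation}
Both sides vanish on $\partial K_0$ and $\partial\Omega_\rho$, so \eqref{eq:ring} also controls the normal derivatives there.

By \eqref{eq:lin}, there is a smooth $\rho_1$ such that the derivative of $|\nabla U_\rho|$ on the outer boundary, at $\rho=0$ in the direction $\rho_1$, equals $U_0(s_0)|\nabla P_{0,s_0}|$. By uniqueness, $\rho_1$ has the symmetries of $K_0$. Take $\rho=\mu\rho_1$.

The Dirichlet energy of $u$ is its flux through $\partial K_0$, and the flux of $P_{\rho,s}$ there has size $4\pi^2sU_\rho(s)$. Since $\Omega_0$ is stationary, \eqref{eq:ring} gives
\begin{equation}
\label{eq:ringenergy}
\J(\Omega_\rho\setminus T)=\J(\Omega_0)+4\pi^2\mu\,sU_0(s)^2+\mathcal{O}(\mu^2).
\end{equation}
Let $s_r$ maximize the left-hand side over a small fixed interval around $s_0$, and let $D_r$ be the resulting set. Then $s_r\to s_0$, and the derivative of $\J$ with respect to $s$ vanishes at $s_r$. Moreover, $\J(D_r)-\inf\J\ge c\mu$.

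It remains to show that $\|\J'(D_r)\|_{\xx^*}=o(\mu)$. We use Hadamard's formula with $\|V\|_\xx\le1$. On the outer boundary, $|\nabla u|^2=\lambda+o(\mu)$ by the choice of $\rho_1$.

Within distance $2r$ of the circle, \eqref{eq:ring} gives $u\le C\mu$. Hence $|\nabla u|\le C\mu/r$ on $\partial T$, which has area $\mathcal{O}(r)$. Replacing $V$ on $\partial T$ by its value at the nearest point of the circle thus costs $\mathcal{O}(\mu^2)$. What remains involves only the resultant of $(\lambda-|\nabla u|^2)\nu$ over each meridian of $\partial T$. By axial and equatorial symmetry, this resultant is radial and of constant size. It is therefore proportional to the derivative of $\J$ with respect to $s$, which is zero. This completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that a class of random Bernoulli functionals satisfies a gradient domination inequality in the Lipschitz norm, over all bounded open sets containing the protected region. For these problems the SSD with growing batches reaches the global minimizer from every admissible initial shape. Its rate does not depend on the regularity or the topology of the iterates. Several questions remain open.
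\begin{itemize}
\item Proposition \ref{prop:counter} rules out \eqref{eq:PL} for a thin body, but its ring sits at a maximum of the energy in the radial direction. We do not know whether the method itself converges globally for every convex body in $\R^3$.
\item Our verification needs either small uncertainty or a small volume penalty. Assumption \ref{ass:main} concerns one candidate shape, and could be checked numerically in intermediate regimes.
\item The analysis is carried out in function space. A finite element version would require an estimate of the descent lost when $W$ is approximated on a deformed mesh.
\item Variance reduction might lower the cost of $\mathcal{O}(\epsilon^{-3})$ state equations.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Ahl06} L. V. Ahlfors, \emph{Lectures on Quasiconformal Mappings}, 2nd ed., American Mathematical Society, 2006.

\bibitem{AC81} H. W. Alt and L. A. Caffarelli, Existence and regularity for a minimum problem with free boundary, \emph{J. Reine Angew. Math.} 325 (1981), 105--144.

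\bibitem{BS09} C. Bianchini and P. Salani, Concavity properties for elliptic free boundary problems, \emph{Nonlinear Anal.} 71 (2009), 4461--4470.

\bibitem{CL07} P. Cardaliaguet and O. Ley, Some flows in shape optimization, \emph{Arch. Ration. Mech. Anal.} 183 (2007), 21--58.

\bibitem{CH23} N. K. Chada and P. J. Herbert, The stochastic steepest descent method for robust optimization in Banach spaces, arXiv:2308.06116.

\bibitem{DGH24} M. Dambrine, C. Geiersbach and H. Harbrecht, Two-norm discrepancy and convergence of the stochastic gradient method with application to shape optimization, arXiv:2408.05021.

\bibitem{DHH22} K. Deckelnick, P. J. Herbert and M. Hinze, A novel $W^{1,\infty}$ approach to shape optimisation with Lipschitz domains, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022).

\bibitem{DHH23} K. Deckelnick, P. J. Herbert and M. Hinze, Convergence of a steepest descent algorithm in shape optimisation using $W^{1,\infty}$ functions, arXiv:2310.15078.

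\bibitem{DHH26} K. Deckelnick, P. J. Herbert and M. Hinze, Global convergence of $W^{1,\infty}$-steepest descent for PDE constrained shape optimisation with semilinear elliptic equations in function space, arXiv:2603.02812.

\bibitem{DS11} D. De Silva, Free boundary regularity for a problem with right hand side, \emph{Interfaces Free Bound.} 13 (2011), 223--238.

\bibitem{EHS07} K. Eppler, H. Harbrecht and R. Schneider, On convergence in elliptic shape optimization, \emph{SIAM J. Control Optim.} 46 (2007), 61--83.

\bibitem{GLW21} C. Geiersbach, E. Loayza-Romero and K. Welker, Stochastic approximation for optimization in shape spaces, \emph{SIAM J. Optim.} 31 (2021), 348--376.

\bibitem{HL16} E. Hazan and H. Luo, Variance-reduced and projection-free stochastic optimization, \emph{Proceedings of the 33rd International Conference on Machine Learning}, 2016.

\bibitem{HS00} A. Henrot and H. Shahgholian, Existence of classical solutions to a free boundary problem for the $p$-Laplace operator: (I) the exterior convex case, \emph{J. Reine Angew. Math.} 521 (2000), 85--97.

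\bibitem{KN77} D. Kinderlehrer and L. Nirenberg, Regularity in free boundary problems, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 4 (1977), 373--391.

\bibitem{KW23} D. Kriventsov and G. S. Weiss, Rectifiability, finite Hausdorff measure, and compactness for non-minimizing Bernoulli free boundaries, arXiv:2306.10131.

\bibitem{Lew77} J. L. Lewis, Capacitary functions in convex rings, \emph{Arch. Ration. Mech. Anal.} 66 (1977), 201--224.

\bibitem{RS71} H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\end{thebibliography}

\end{document}
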